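# Optimality criteria for concave discrete time optimal control problems and the shape of the state space at the turnpike

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undiscounted discrete-time optimal control problems with a compact convex state space $X\subset R^n$, a closed convex technology and a bounded upper semicontinuous concave utility. We assume that utility accumulated in excess of the turnpike level is bounded above, that all good programs converge to the turnpike $\bar x$, and that good programs start from all states near $\bar x$. We assume neither local controllability, nor monotonicity, nor the existence of supporting prices. We consider initial states which admit a good program. If $X$ is polyhedral at $\bar x$, then overtaking optimal programs exist, coincide with the weakly optimal programs, and include all agreeable programs. If $X$ is not polyhedral at $\bar x$, then all three assertions fail for some problem on $X$ with a continuous strongly concave utility. Overtaking optimal and agreeable programs coincide in all such problems on $X$ if and only if $\bar x$ lies in the relative interior of $X$.

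2020 *Mathematics Subject Classification.* 49J99, 52A20, 91B62.

*Key words and phrases.* Agreeable program, good program, overtaking optimal program, polyhedral cone, turnpike.

## 1. Introduction and the main results

Undiscounted infinite horizon problems, which originate in the theory of economic growth, admit several notions of solution [1, 2, 5, 7, 13]. Zaslavski [17] proved that the principal ones are equivalent for a class of systems whose turnpike may lie on the boundary of the set of admissible pairs. In place of interiority he assumed monotonicity and a one-sided form of local controllability. In this paper we ask what remains true for concave problems when nothing of this kind is assumed. For the class of all problems on a given state space, the answer is determined by the shape of that space at the turnpike.

Let $X\subset R^n$ be compact, let $\Omega\subset X\times X$ be closed, and let $v:\Omega\to R^1$ be bounded and upper semicontinuous. A finite or infinite sequence $\mathbf x=\{x_t\}$ is a *program* if all pairs $(x_t,x_{t+1})$ belong to $\Omega$. The program $\{x_t\}_{t=0}^T$ has *length* $T$. Let $\sigma(v,T,x)$ be the supremum of $\sum_{t<T}v(x_t,x_{t+1})$ over programs of length $T$ from $x$. The difference between this supremum and the sum along a given program is the *deficit* of that program.

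Fix $\bar x\in X$. We use the following assumptions.

(A1) $(\bar x,\bar x)\in\Omega$.

(A2) There is $\bar c>0$ such that $\sigma(v,T,x)\le Tv(\bar x,\bar x)+\bar c$ for all $T\ge1$ and $x\in X$.

Put
$$J_T(\mathbf x)=\sum_{t=0}^{T-1}[v(x_t,x_{t+1})-v(\bar x,\bar x)].$$
An infinite program is *good* if the sequence $J_T(\mathbf x)$ is bounded. Otherwise $J_T(\mathbf x)\to-\infty$, by (A2). A state is *good* if a good program starts from it.

(A3) Every good program converges to $\bar x$.

An infinite program $\mathbf x^*$ is *overtaking optimal* if
$$\limsup_{T\to\infty}[J_T(\mathbf y)-J_T(\mathbf x^*)]\le0$$
for every infinite program $\mathbf y$ from $x_0^*$. It is *weakly optimal* if the same holds with $\liminf$. It is *agreeable* [7] if, for every $S\ge1$,
$$\sigma(v,T,x_0^*)-\sum_{t=0}^{S-1}v(x_t^*,x_{t+1}^*)-\sigma(v,T-S,x_S^*)\to0\quad\text{as }T\to\infty. \tag{1.1}$$
Thus every initial piece of an agreeable program extends to a program with arbitrarily small deficit, for all sufficiently long horizons.

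In [15, 17] the space is ordered by the cone $R^n_+$ and two more assumptions are imposed.

(A4) If $(x,y)\in\Omega$ and $x\le x'\in X$, then $x'$ has a successor $y'$ with $v(x',y')\ge v(x,y)$ and $0\le y'-y\le x'-x$.

(A5) Given $\epsilon>0$, for all $x,y\in X$ close enough to $\bar x$ the state $x$ has a successor $y'\ge y$ with $\|y'-\bar x\|\le\epsilon$.

The following result is due to Zaslavski [15, 17]. See [16] for a related result in continuous time.

**Theorem 1.1.** *Let $X\subset R^n_+$, let (A1)–(A5) hold and let $v$ be continuous at $(\bar x,\bar x)$. Then an overtaking optimal program starts from every good state. For programs from good states, overtaking optimality, weak optimality and agreeability are equivalent.*

We replace (A4) and (A5) by the following consequence of theirs, which does not require that any state near $\bar x$ can actually be reached.

(B) All states of $X$ in some neighborhood of $\bar x$ are good.

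From now on $X$ is convex. We call $(\Omega,v)$ a *concave model on* $(X,\bar x)$ if $\Omega$ is convex, $v$ is concave, and (A1)–(A3) and (B) hold. The set $X$ is *polyhedral at* $\bar x$ if the cone
$$C=\{\lambda(x-\bar x):\ \lambda\ge0,\ x\in X\}$$
is polyhedral, that is, finitely generated. This holds at every point of a polytope and at every point of the relative interior $\operatorname{ri}X$. It fails at every boundary point of a disc.

Our main results are the following two theorems.

**Theorem 1.2.** *The following properties are equivalent:*

(i) *$X$ is polyhedral at $\bar x$;*

(ii) *in every concave model on $(X,\bar x)$, an overtaking optimal program starts from each good state;*

(iii) *in every concave model on $(X,\bar x)$, each weakly optimal program from a good state is overtaking optimal;*

(iv) *in every concave model on $(X,\bar x)$, each agreeable program from a good state is overtaking optimal.*

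**Theorem 1.3.** *The following properties are equivalent:*

(i) *$\bar x\in\operatorname{ri}X$;*

(ii) *in every concave model on $(X,\bar x)$, an agreeable program starts from each good state;*

(iii) *in every concave model on $(X,\bar x)$, each overtaking optimal program from a good state is agreeable.*

They are derived from two more detailed statements. In the first, $\Omega$ need not be polyhedral, and $v$ need not be continuous or strictly concave.

**Theorem 1.4.** *Let $X$ be polyhedral at $\bar x$, let $(\Omega,v)$ be a concave model on $(X,\bar x)$, and let $x$ be a good state.*

1. *The limit $J_\infty(\mathbf x)=\lim_TJ_T(\mathbf x)$ exists for every good program, and it attains a maximum $V(x)$ over good programs from $x$. The maximizers are exactly the overtaking optimal programs from $x$, and also exactly the weakly optimal ones.*

2. *As $T\to\infty$,*
$$\sigma(v,T,x)=Tv(\bar x,\bar x)+V(x)+\beta_T(x)+o(1),$$
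*where $\beta_T(x)$ is periodic in $T$. Only finitely many different sequences $\{\beta_T(x)\}_T$ arise as $x$ varies.*

3. *A pointwise limit of programs from $x$ whose lengths tend to infinity and whose deficits tend to zero is overtaking optimal.*

4. *A program $\mathbf x^*$ from $x$ is agreeable if and only if it is overtaking optimal and $\beta_{T-S}(x_S^*)=\beta_T(x)$ for all $T>S\ge1$. An overtaking optimal program from $x$ which visits $\operatorname{ri}X$ infinitely often is agreeable.*

The number $\beta_T(x)$, given by formula (3.1) below, is the gain from leaving the turnpike just before the horizon.

**Theorem 1.5.** *Let $X$ not be polyhedral at $\bar x$. Then there is a concave model on $(X,\bar x)$ in which $v$ is continuous and strongly concave, all states are good, and for every $x\in\operatorname{ri}X$:*

1. *no overtaking optimal program starts from $x$;*

2. *some program from $x$ is both weakly optimal and agreeable.*

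**Remark 1.1.** Assumption (A4) holds trivially if $X$ lies in a hyperplane on which the sum of the coordinates is constant. Take for $X$ a disc in such a plane in $R^3_+$, with $\bar x$ on its rim. Theorem 1.5 shows that (A5) in Theorem 1.1 cannot be replaced by strong concavity, even if all states are good.

**Remark 1.2.** The theorem of [17] also covers good *locally maximal* programs. These are the good programs $\mathbf x^*$ which, for each $T$, maximize $J_T$ subject to $y_0=x_0^*$ and $y_T\ge x^*_T$. This criterion cannot be added to Theorems 1.2 and 1.3. For example, let
$$X=[0,2],\quad \bar x=1,\quad \Omega=\{(x,y):2y\le1+x\},\quad v(x,y)=-(x-1)^2-(y-1)^2.$$
The good program $\{1+2^{-t}\}$ is locally maximal, since it has no competitors, but it is overtaken by $2,1,1,\dots$.

The classical existence theorems of Gale [5] and Brock [1] rest on a price vector $p$ with $v(x,y)\le v(\bar x,\bar x)+p\cdot(x-y)$ on $\Omega$, obtained from a productivity assumption. A concave model need not have such a vector. An example is $X=[0,1]$, $\bar x=0$, $\Omega=\{0\le y\le x/2\}$, $v=\sqrt{x/2-y}$, where (A5) fails too. The nonexistence example in [1] depends on cycling programs and on a lack of strict concavity, and both are excluded in Theorem 1.5. Turnpikes without controllability for linear systems with no state constraints are studied in [12]. Limits of finite horizon solutions for dissipative systems are studied in [3].

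Theorem 1.2 is a dynamic counterpart of a theorem of Gale, Klee and Rockafellar [6] and its converse by Ernst [4]: all convex functions on $X$ are upper semicontinuous at $\bar x$ exactly when $X$ is polyhedral at $\bar x$. Lemma 2.1 is the elementary fact behind [6]. Lemma 4.1 is a form of the characterization of polyhedral cones by their planar projections, due to Mirkil [10] and Klee [8]. Identity (4.7) is of the familiar value-loss, or storage function, type [9, 14]. We use standard facts on faces of convex sets from [11].

## 2. A turnpike result

In all proofs we translate, rescale and pass to the linear span of $X$. Thus $\bar x=0$, the set $X$ has nonempty interior and lies in the unit ball, and $v(0,0)=0$. We write $\sigma_T(x)=\sigma(v,T,x)$, and $J(\mathbf x)$ for the total utility of a finite program.

By (A2), every piece of a program has utility at most $\bar c$. So if $J(\mathbf x)\ge-M$, then every piece of $\mathbf x$ has utility at least $-M-2\bar c$. Compactness and upper semicontinuity now give the following property.

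(P) A sequence of finite programs whose lengths tend to infinity and whose utilities are bounded below has a subsequence converging pointwise to a good program.

**Lemma 2.1.** *Let a convex set $Y\ni0$ generate a polyhedral cone $C$, and let $O$ be a neighborhood of $0$. Then for some $\rho>0$ the set $\{w\in C:\|w\|\le\rho\}$ lies in the convex hull of finitely many points of $Y\cap O$.*

*Proof.* Choose finitely many generators of $C$ in $Y\cap O$. By Carathéodory's theorem, each $w\in C$ is a nonnegative combination of linearly independent generators. Hence the sum of the coefficients is at most a constant times $\|w\|$. Adjoin $0$ to the generators and take $\rho$ small. ∎

In the rest of this section and in Section 3, the cone $C$ generated by $X$ is polyhedral and $(\Omega,v)$ is a concave model. For $x\in C$ let $F(x)$ be the face of $C$ containing $x$ in its relative interior. There are finitely many faces. If $y\in C$, $\lambda>0$ and $x-\lambda y\in C$, then $F(y)\subset F(x)$.

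**Lemma 2.2.** *There are $\rho,M>0$ and a sequence $\omega_t\in[0,1]$ tending to $0$ with the following property. Let $\eta\in(0,1)$, let $\mathbf y$ be a finite or infinite program, and let $x\in X$ satisfy*
$$x-(1-\eta)y_0\in C,\qquad\|x-(1-\eta)y_0\|\le\eta\rho. \tag{2.1}$$
*Then there is a program $\mathbf z$ from $x$, of the same length as $\mathbf y$, such that for all $t$*
$$z_t-(1-\eta)y_t\in C,\qquad\|z_t-(1-\eta)y_t\|\le\eta\omega_t,\qquad J_t(\mathbf z)\ge J_t(\mathbf y)-\eta M.$$
*If $\|x\|<\eta\rho$, then (2.1) holds whenever $y_0\in F(x)$ is close enough to $0$.*

*Proof.* By (B) and Lemma 2.1, every $w\in C$ with $\|w\|\le\rho$ is a convex combination of finitely many fixed good states. Fix a good program from each of them. The corresponding combination of these programs is a program $\mathbf w$ from $w$ with $\|w_t\|\le\omega_t$ and $J_t(\mathbf w)\ge-M_0$. Here $\omega_t\to0$ by (A3), and neither $\omega_t$ nor $M_0>0$ depends on $w$.

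Take $w=\eta^{-1}(x-(1-\eta)y_0)$, $\mathbf z=(1-\eta)\mathbf y+\eta\mathbf w$ and $M=M_0+\bar c$. The last assertion holds because $x\in\operatorname{ri}F(x)$. ∎

We say that $\mathbf z$ *imitates* $\mathbf y$.

Let $g_\delta$ be the supremum of the utilities of finite programs whose two endpoints have norm less than $\delta$. Put $g=\lim_{\delta\downarrow0}g_\delta$, so that $0\le g\le\bar c$. A *return sequence* is a sequence of finite programs $\mathbf y^k$, of lengths $T_k$, such that $y_0^k\to0$ and $y^k_{T_k}\to0$.

**Theorem 2.3.** *We have $g=0$. Moreover, $\max_t\|y_t^k\|\to0$ for every return sequence with $J(\mathbf y^k)\to0$.*

*Proof.* Fix $d\ge0$ with $g+d>0$. Call a return sequence *critical* if $J(\mathbf y^k)\to g$ and $\max_t\|y^k_t\|\ge d$ for all $k$. It suffices to show that no critical sequence exists: the case $d=0$ then gives $g=0$, and the case $d>0$ gives the second assertion. Assume the contrary.

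*Step 1. For every critical sequence, $T_k\to\infty$ and $y^k_t\to0$ for each fixed $t$.*

If infinitely many lengths were equal, a limit would be a finite program from $0$ to $0$ with utility at least $g$, containing a state of norm at least $d$. Its periodic repetition would contradict (A2) if $g>0$, and (A3) if $d>0$. So $T_k\to\infty$.

Let $\mathbf y$ be a pointwise limit of a subsequence. It is good by (P), and $y_0=0$. If $\|y_N\|<\delta$, then $J_N(\mathbf y^k)\ge J(\mathbf y^k)-g_\delta$ for large $k$ in the subsequence. Hence $J_N(\mathbf y)\ge g-g_\delta$. By (A3), $\liminf_NJ_N(\mathbf y)\ge0$.

Suppose that $y_s\ne0$ for some $s$. From any $x\in X$ with $\|x\|\le\eta\rho$ we can imitate $\mathbf y$. Doing so for long enough gives a finite program which has utility at least $-\eta(M+1)$, contains a state of norm at least $\|y_s\|-2\eta$, and ends as close to $0$ as we wish. Concatenating such programs with $\eta=2^{-j}$, $j=1,2,\dots$, gives a good program which does not converge to $0$. This contradicts (A3). So $\mathbf y\equiv0$, and Step 1 is proved.

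*Step 2. Rich states.*

Call $x\in X$ *rich* if $F(x)$ contains the initial states of all programs in some critical sequence. In any critical sequence all but finitely many initial states are rich, because each face which occurs infinitely often as $F(y_0^k)$ determines a critical subsequence. In particular, there are rich states arbitrarily close to $0$.

Fix $N$. By Step 1 and upper semicontinuity, $\limsup_kJ_N(\mathbf y^k)\le0$. Therefore the programs $\{y^k_t\}_{t=N}^{T_k}$, for large $k$, again form a critical sequence. Consequently $y_N^k$ is rich for all large $k$.

*Step 3. The contradiction.*

Let $\eta\in(0,1)$ and let $x$ be rich with $\|x\|<\eta\rho$. Take a critical sequence with initial states in $F(x)$. Choose $k$ large, then $l$ much larger, and put
$$y_t=(1-\eta)y_t^k+\eta y_t^l,\qquad 0\le t\le T_k.$$
We may assume that $J(\mathbf y^k)\ge g-\eta$, that $J_{T_k}(\mathbf y^l)\ge-1-\bar c$, and that (2.1) holds. The imitation $\mathbf z$ of $\mathbf y$ from $x$ satisfies
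$$J(\mathbf z)\ge g-\eta(M+2\bar c+2),\qquad\max_t\|z_t\|\ge d-4\eta.$$

Its last state has norm at most $\|y^k_{T_k}\|+\|y^l_{T_k}\|+\omega_{T_k}$, which is as small as we wish by Step 1. This state is rich, because $y^l_{T_k}$ is rich by Step 2 and
$$z_{T_k}-\eta(1-\eta)y^l_{T_k}\in C.$$
We can therefore concatenate such programs with $\eta=2^{-j}$, $j=1,2,\dots$. If $g>0$, the result contradicts (A2). If $g=0$, it is good and contradicts (A3). ∎

## 3. Proof of Theorem 1.4

**Assertion 1.** Let $\mathbf x$ be good and $\delta>0$. For all large $S$ and all $T>S$ we have $J_T(\mathbf x)-J_S(\mathbf x)\le g_\delta$. Since $g_\delta\to0$ as $\delta\to0$, the bounded sequence $J_T(\mathbf x)$ converges. Along all other programs $J_T\to-\infty$. So for programs from the good state $x$, both overtaking and weak optimality mean that the program is good and maximizes $J_\infty$.

Let $V(x)$ be the supremum of $J_\infty$, and let $\mathbf z^k$ be a maximizing sequence converging pointwise to $\mathbf z$. The limit is good by (P). If $\|z_N\|<\delta$, then $J_N(\mathbf z^k)\ge J_\infty(\mathbf z^k)-g_\delta$ for large $k$. Hence $J_N(\mathbf z)\ge V(x)-g_\delta$, and so $J_\infty(\mathbf z)=V(x)$. Assertion 1 is proved.

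To define $\beta_T$ we need two lemmas. An *exit arc* is a sequence $\mathbf y=\{y_t\}_{t\le0}$ with $(y_t,y_{t+1})\in\Omega$ for $t<0$, such that the sums
$$J^N(\mathbf y)=\sum_{t=-N}^{-1}v(y_t,y_{t+1})$$
are bounded.

**Lemma 3.1.** *For every exit arc, $y_{-N}\to0$ and the limit $J(\mathbf y)=\lim_NJ^N(\mathbf y)$ exists.*

*Proof.* Apply (P) and (A3) to the programs $\{y_{t-N}\}_{t=0}^N$. This gives integers $N_i\uparrow\infty$ with $y_{-N_i}\to0$, and we may assume that $J^{N_i}(\mathbf y)$ converges. The pieces of $\mathbf y$ between $-N_{i+1}$ and $-N_i$ form a return sequence whose utilities tend to $0$. By Theorem 2.3, $y_{-N}\to0$.

Hence, for each $\delta>0$, we have $J^{N'}(\mathbf y)-J^N(\mathbf y)\le g_\delta$ for all large $N$ and $N'>N$. So the sums converge. ∎

Let $Y_t(x)$ be the convex set of last states of programs of length $t$ from $x$. Let $F_t(x)$ be the smallest face of $C$ containing $Y_t(x)$. Then $F(r)=F_t(x)$ for $r\in\operatorname{ri}Y_t(x)$. For a face $F$, let $\Gamma(F)$ be the smallest face containing all successors of states in $F\cap X$.

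**Lemma 3.2.** *If $x$ is good, then $F_{t+1}(x)=\Gamma(F_t(x))$ for all large $t$.*

*Proof.* Clearly $F_{t+1}(x)\subset\Gamma(F_t(x))$.

For large $t$, a good program from $x$ satisfies $\|x_t\|<\rho/2$. Mixing $x_t$ with a small weight of a point of $\operatorname{ri}Y_t(x)$ gives $z\in Y_t(x)$ with $\|z\|<\rho/2$ and $F(z)=F_t(x)$.

Let $(x',y')\in\Omega$ with $x'\in F_t(x)$. For small $\lambda>0$ we can imitate the program $\lambda x',\lambda y'$ from $z$, with $\eta=1/2$. This gives $z'\in Y_{t+1}(x)$ with $z'-\lambda y'/2\in C$. Hence $y'\in F(z')\subset F_{t+1}(x)$. ∎

The map $\Gamma$ acts on a finite set. Therefore $F_t(x)$ agrees for large $t$ with one of the finitely many periodic orbits of $\Gamma$. Denote this orbit by $\hat F_t(x)$, where $t$ runs over all integers, and let $p$ be a common period of all these orbits. Define
$$\beta_T(x)=\sup\{J(\mathbf y):\ \mathbf y\text{ is an exit arc and }y_t\in\hat F_{T+t}(x)\text{ for all }t\le0\}. \tag{3.1}$$
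This number lies in $[0,\bar c]$ and has period $p$ in $T$. Only finitely many sequences $\{\beta_T(x)\}_T$ occur.

**Assertions 2 and 3.** We claim that if $z\in X$, $\|z\|<\eta\rho$ and $\hat F_S(x)\subset F(z)$, then
$$\liminf_{T\to\infty}[\sigma_{T-S}(z)-\beta_T(x)]\ge-\eta M. \tag{3.2}$$
Indeed, restrict $T$ to one residue class modulo $p$, and fix an exit arc $\mathbf y$ admissible in (3.1) for this class. Then $y_{S-T}\in\hat F_S(x)$ and $y_{S-T}\to0$. For large $T$ we can imitate $\{y_t\}_{t=S-T}^0$ from $z$. Hence $\sigma_{T-S}(z)\ge J^{T-S}(\mathbf y)-\eta M$, and (3.2) follows.

Let $\mathbf x^*$ be overtaking optimal from $x$. Take $S$ so large that
$$F_S(x)=\hat F_S(x),\qquad\|x_S^*\|<\eta\rho,\qquad J_S(\mathbf x^*)>V(x)-\eta. \tag{3.3}$$
Mix the first $S$ periods of $\mathbf x^*$ with a small weight of a program from $x$ ending in $\operatorname{ri}Y_S(x)$. The two strict inequalities persist, and the new last state $z$ satisfies $F(z)=F_S(x)$. By (3.2), and since $\eta$ is arbitrary,
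$$\liminf_{T\to\infty}[\sigma_T(x)-\beta_T(x)]\ge V(x). \tag{3.4}$$

Now let $\mathbf z^k$ be programs from $x$ of lengths $T_k\to\infty$ with deficits tending to $0$. Their utilities are bounded below. Pass to a subsequence along which $T_k\equiv\tau\pmod p$ and
$$z_t^k\to z_t\quad(t\ge0),\qquad z^k_{T_k+t}\to y_t\quad(t\le0).$$
Then $\mathbf z$ is good, and $\mathbf y$ is an exit arc admissible in (3.1) for $T=\tau$.

If $\|z_N\|,\|y_{-N}\|<\delta$, split $\mathbf z^k$ at the times $N$ and $T_k-N$. This gives
$$\limsup_kJ(\mathbf z^k)\le J_N(\mathbf z)+g_\delta+J^N(\mathbf y).$$
Letting $N\to\infty$ and then $\delta\to0$, we obtain
$$\limsup_k\sigma_{T_k}(x)\le J_\infty(\mathbf z)+\beta_\tau(x)\le V(x)+\beta_\tau(x).$$
Optimal programs exist for every finite horizon, and the sequence $T_k$ was arbitrary. Together with (3.4), this proves Assertion 2. It also shows that $J_\infty(\mathbf z)=V(x)$, which proves Assertion 3.

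**Assertion 4.** An agreeable program is a limit of the kind considered in Assertion 3, so it is overtaking optimal.

Let $\mathbf x^*$ be overtaking optimal from $x$, and let $\Delta_S(T)$ be the left-hand side of (1.1). Since $V(x)=J_S(\mathbf x^*)+V(x_S^*)$, Assertion 2 gives
$$\Delta_S(T)=\beta_T(x)-\beta_{T-S}(x_S^*)+o(1).$$
A periodic sequence tends to zero only if it vanishes. This proves the stated equivalence.

Finally, suppose that $x_S^*\in\operatorname{int}X$ for infinitely many $S$. For all large such $S$, relations (3.3) hold and $F(x_S^*)=C$. By (3.2) and Assertion 2,
$$\limsup_T\Delta_S(T)\le\eta(M+1).$$
The numbers $\Delta_S(T)$ are nonnegative and nondecreasing in $S$, and $\eta$ is arbitrary. So (1.1) holds for every $S$. Theorem 1.4 is proved. ∎

## 4. A model with oscillating utility

**Lemma 4.1.** *Let $C\ni0$ be a convex cone in a finite-dimensional space which is not polyhedral. Then there are linear functionals $f,h$ such that $h\ge0$ on $C$, $f\le0$ on $C\cap\ker h$, and for every real $\mu$ the functional $f-\mu h$ is positive somewhere on $C$.*

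*Proof.* We use induction on the dimension.

Suppose first that the closure $\bar C$ is polyhedral. A convex set which is dense in a face contains the relative interior of that face. Since $C\ne\bar C$, there is a face $F$ of $\bar C$ in which $C\cap F$ is not dense. Write $F=\bar C\cap\ker h$ with $h\ge0$ on $\bar C$. By separation, there are $u\in F$ and a functional $f$ with $f(u)>0$ and $f\le0$ on $C\cap F$. Then $(f-\mu h)(u)>0$ for every $\mu$, and $u\in\bar C$. So $f$ and $h$ have the required properties.

Suppose now that $\bar C$ is not polyhedral. We claim that $\bar C+R^1u$ is not polyhedral for some $u\ne0$. If $\bar C$ contains a line, take $u$ on it.

Otherwise $\bar C$ has a compact base $K=\bar C\cap\{\ell=1\}$ with infinitely many extreme points. Let $u$ be a limit of extreme points $u_j\ne u$. If $\bar C+R^1u$ were polyhedral, so would be its intersection with $\ker\ell$, which is the cone generated by $K-u$. Lemma 2.1 would then give $2u_j-u\in K$ for large $j$, contradicting the extremality of $u_j$. The claim follows.

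Let $\pi$ be the quotient map by $R^1u$. Then $\pi\bar C$ is not polyhedral. Since $\pi C\subset\pi\bar C\subset\overline{\pi C}$, neither is $\pi C$. Apply the induction hypothesis to $\pi C$ and compose the functionals with $\pi$. ∎

In this section and the next, $X$ is not polyhedral at $0$. Take $f,h$ from Lemma 4.1 for the cone generated by $X$. Then $h\ne0$, so $h>0$ on $\operatorname{int}X$. Fix a closed ball $B\subset\operatorname{int}X$ with center $e$ and radius $\kappa$. Put $r_k=2^{-k}$, $L_0=1$ and $\mu_0=0$.

For $k\ge1$ we choose inductively a number $\mu_k\ge\mu_{k-1}+1$, a positive multiple $q_k$ of $f-\mu_kh$, a point $a_k\in X$ and an integer $L_k\ge2L_{k-1}$. With
$$U_k=\{x\in X:q_k(x)>r_k\},$$
we require
$$q_k(a_k)=1,\qquad q_k\le0\ \text{ on }B\cup U_1\cup\dots\cup U_{k-1}, \tag{4.1}$$
$$\|a_k\|\le\kappa,\qquad L_k\|a_k\|^2\le r_k,\qquad\sum_{l<k}\|q_l\|\le\sqrt{L_k},\qquad\frac{\|q_k\|}{L_k}\le\frac{r_k}{L_{k-1}}. \tag{4.2}$$

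This is possible. The closure of the union in (4.1) is compact and misses $\ker h$, so $f-\mu_kh\le0$ on it for large $\mu_k$. Choose $a\in X$ with $(f-\mu_kh)(a)>0$. Put $a_k=a/m^2$ and $L_k=m^3$, and normalize $q_k$ by $q_k(a_k)=1$. Then $\|q_k\|$ is a constant times $m^2$, and (4.2) holds for a large integer $m$.

The sets $U_k$ are pairwise disjoint, and
$$\sum_{l>k}\|q_l\|/L_l\le r_k/L_k\qquad(k\ge0). \tag{4.3}$$

Define
$$u_k(s,s')=\min\{s'-s,\ s/L_k,\ (1-s)/L_k\},$$
$$\Omega=\{(x,y)\in X\times X:\ 2y-x\in X,\ \ q_k(x-y)\le2r_k\text{ for all }k\ge1\},$$
$$v(x,y)=\sum_{k\ge1}u_k(q_k(x),q_k(y))-\|x\|^2-\|y\|^2.$$
Raising $q_k$ slowly from $0$ to $1$ earns one unit of utility, and lowering it costs the same unit. The point of the construction is that this unit can be earned and lost repeatedly, ever closer to the turnpike.

Let $s^+=\max\{s,0\}$ and $\Lambda(s)=\min\{s^+,1\}$. On $X$ put
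$$\phi(x)=\sum_kq_k(x)^+,\qquad\Phi(x)=\sum_k\Lambda(q_k(x)),\qquad c(x)=\|x\|^2+\sum_k\frac{\operatorname{dist}(q_k(x),[0,1])}{L_k}.$$
We also use the formula for $\phi$ on $R^n$, where it is positively homogeneous with values in $[0,\infty]$.

Since the sets $U_k$ are disjoint, $\phi$ is finite on $X$ and $0\le\Phi\le2$. By (4.3), $c$ is continuous and convex on $X$, with $c(0)=0$ and $c\le2$. Finally, put
$$Z=\{x\in X:q_k(x)\le4r_k\text{ for all }k\ge1\}.$$
On $Z$ the function $\phi$ is continuous and at most $4$.

**Lemma 4.2.** *The pair $(\Omega,v)$ is a concave model on $(X,0)$ with $\bar c=2$. The function $v$ is continuous and strongly concave, and every state is good.*

*Proof.* The set $\Omega$ is closed and convex and contains $(0,0)$, and $v(0,0)=0$. Each $u_k$ is concave, and
$$-(s-s')^+-\operatorname{dist}(s,[0,1])/L_k\le u_k(s,s')\le\Lambda(s)/L_k. \tag{4.4}$$
By (4.3) and (4.4), the series defining $v$ converges uniformly on $\Omega$. So $v$ is continuous and strongly concave, and
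$$v(x,y)\ge-\phi(x-y)-c(x)-c(y). \tag{4.5}$$

Next we check that
$$\Lambda(s')-\Lambda(s)-u_k(s,s')\ge\operatorname{dist}(s,[0,1])/L_k. \tag{4.6}$$
For $s<0$, use $u_k\le s/L_k$. For $0\le s\le1$, use $u_k\le\min\{s',1\}-s$. For $s>1$, use $u_k\le(1-s)/L_k$ if $s'\ge1$, and $u_k\le s'-s$ if $s'<1$.

Let $\delta_k(x,y)$ be the left-hand side of (4.6) at $s=q_k(x)$, $s'=q_k(y)$. Put
$$\delta(x,y)=\|x\|^2+\|y\|^2+\sum_k\delta_k(x,y).$$
Then $\delta$ is lower semicontinuous, $\delta(x,y)\ge c(x)$, and
$$J_T(\mathbf x)=\Phi(x_T)-\Phi(x_0)-\sum_{t<T}\delta(x_t,x_{t+1}). \tag{4.7}$$
This proves (A2) with $\bar c=2$. It also shows that a program is good exactly when
$$D(\mathbf x):=\sum_{t\ge0}\delta(x_t,x_{t+1})<\infty.$$
In that case $\sum_tc(x_t)<\infty$, which gives (A3).

Let $x\in X$. The inequality $q_k(x)\le r_k$ fails for at most one $k$. So there is $\theta\in[1/2,1)$ with $(1-\theta)q_k(x)\le2r_k$ for all $k$. For any such $\theta$ the sequence $\{\theta^tx\}$ is a program. By (4.5) and the convexity of $c$,
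$$J_T(\{\theta^tx\})\ge-\phi(x)-2c(x)/(1-\theta)\quad\text{for all }T. \tag{4.8}$$
Hence $x$ is good. ∎

For a good program put $\underline J(\mathbf x)=-\Phi(x_0)-D(\mathbf x)$. By (4.7), $J_T(\mathbf x)\ge\underline J(\mathbf x)$ for all $T$.

**Lemma 4.3.** *A good program starting in $\operatorname{int}X$ visits $\operatorname{int}Z$ infinitely often.*

*Proof.* The state $x_{t+1}$ is the midpoint of $x_t$ and a point of $X$. So all states of the program lie in $\operatorname{int}X$.

We claim that for infinitely many $t$ we have $q_k(x_t)\le3r_k$ for all $k$. This holds whenever $x_t$ lies in no $U_k$. If $x_t\in U_k$, there is a last time $t'\ge t$ with $x_{t'}\in U_k$, because the program tends to $0$. Then $q_k(x_{t'})\le q_k(x_{t'+1})+2r_k\le3r_k$, while $q_l(x_{t'})\le r_l$ for $l\ne k$. This proves the claim.

Since $\mu_k\to\infty$, all but finitely many $q_k$ are nonpositive on any given compact subset of $\operatorname{int}X$. Hence the states given by the claim lie in $\operatorname{int}Z$. ∎

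**Lemma 4.4.** *Let $\mathbf x$ be good and let $K\ge1$ be an integer. Then there are integers $N_k\in[KL_k,(K+1)L_k)$ such that*
$$N_kc(x_{N_k})\to0,\qquad J_{N_k}(\mathbf x)\to\underline J(\mathbf x).$$

*Proof.* Let $N_k$ minimize $c(x_t)$ on the indicated interval. Then
$$L_kc(x_{N_k})\le\sum_{t\ge L_k}c(x_t)\to0,$$
which gives the first assertion. By (4.7), it remains to show that $\Phi(x_{N_k})\to0$.

By (4.2),
$$\sum_{l<k}\Lambda(q_l(x_{N_k}))\le\sqrt{L_k}\,\|x_{N_k}\|\le\sqrt{L_kc(x_{N_k})}\to0.$$
By (4.4),
$$\Lambda(q_l(x_{t+1}))\le(1+1/L_l)\Lambda(q_l(x_t))+\delta_l(x_t,x_{t+1}).$$
Iterating this inequality and using $N_k\le(K+1)L_l$ for $l\ge k$, we obtain
$$\sum_{l\ge k}\Lambda(q_l(x_{N_k}))\le\exp(K+1)\sum_{l\ge k}\Big[\Lambda(q_l(x_0))+\sum_{t\ge0}\delta_l(x_t,x_{t+1})\Big].$$
The last sum is the tail of a convergent series, so it tends to $0$. ∎

**Lemma 4.5.** *Let $x\in Z$, $b\in X$ and $x-b\in Z$. Let $m\ge1$, and let $\mathbf y$ be a finite or infinite program from $b$. Then there is a program $\mathbf z$ from $x$, longer than $\mathbf y$ by $m$ periods, such that*
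$$J_{m+t}(\mathbf z)\ge J_t(\mathbf y)-E(x,b,m)\quad\text{for all }t\ge0\text{ up to the length of }\mathbf y,$$
*where*
$$E(x,b,m)=\phi(x-b)+3c(x)+2m\,c(b)+14\cdot2^{-m}.$$

*Proof.* For $t\le m$ put $z_t=b+2^{-t}(x-b)$. Then $2z_{t+1}-z_t=b$ and $z_t-z_{t+1}=2^{-t-1}(x-b)$, so this is a program. By (4.5) and the inequality $c(z_t)\le c(b)+2^{-t}c(x)$,
$$J_m(\mathbf z)\ge-\phi(x-b)-3c(x)-2m\,c(b).$$

Since $x\in Z$, the sequence $w_t=2^{-t}x$ is a program, and $J_t(\mathbf w)\ge-12$ by (4.8). Put
$$z_{m+t}=(1-2^{-m})y_t+2^{-m}w_t,$$
which agrees with the previous definition at $t=0$. The assertion follows from concavity and $J_t(\mathbf y)\le2$. ∎

**Lemma 4.6.** *For every $\eta\in(0,1)$ there are an integer $K\ge2$ and $\gamma>0$ with the following property. If $x\in\operatorname{int}Z$ and $\|x\|\le\gamma$, then for all large $k$ there is an infinite program $\mathbf z$ from $x$ such that*
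$$J_t(\mathbf z)\ge1-\eta\quad\text{for }(K-1)L_k\le t\le(K+1)L_k,$$
*and $J_t(\mathbf z)\ge-\eta$ for all large $t$.*

*Proof.* Let $I_k$ be the part of the segment $[a_k,e]$ on which $q_k\ge0$. By (4.1),
$$q_k(e)\le-\kappa\|q_k\|\le-\kappa/\|a_k\|.$$
So $q_k$ maps $I_k$ affinely onto $[0,1]$, and every point of $I_k$ has norm at most $(1+1/\kappa)\|a_k\|$.

For $l<k$ we have $f-\mu_lh\ge f-\mu_kh$ on $X$, so $q_l\ge0$ on $I_k$. By (4.2),
$$\max_{I_k}\sum_{l<k}q_l\le(1+1/\kappa)\sqrt{r_k}\to0. \tag{4.9}$$
Hence, for large $k$, the terms with $l\le k$ in the series defining $c$ vanish on $I_k$. By (4.2) and (4.3),
$$L_k\max_{I_k}c\le(1+1/\kappa)^2r_k+r_k\to0. \tag{4.10}$$

Put $\alpha=\eta/4$, fix an integer $K\ge2+1/\alpha$, and let $\tau=(K+1)L_k$. Define
$$s_0=\alpha,\qquad s_{t+1}=s_t+\min\{s_t,1-s_t\}/L_k.$$
This sequence increases in $(0,1)$, and $s_t\ge1-\alpha$ for $t\ge L_k/\alpha$. For $t\le\tau$ let $y_t$ be the point of $I_k$ with $q_k(y_t)=s_t$.

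Since $L_k\ge2$, we have $2s_{t+1}-s_t\le1$, and so $2y_{t+1}-y_t\in I_k$. The vector $y_t-y_{t+1}$ is a positive multiple of $e-a_k\in B$, so all the functionals $q_l$ are nonpositive on it. Thus $\mathbf y$ is a program.

Its $k$th utility term is $u_k(s_t,s_{t+1})=s_{t+1}-s_t$. Estimating the other terms by (4.4), we get
$$v(y_t,y_{t+1})\ge s_{t+1}-s_t-c(y_t)-c(y_{t+1}).$$
By (4.10),
$$J_t(\mathbf y)\ge s_t-\alpha-o(1)\qquad(t\le\tau). \tag{4.11}$$
Here and below $o(1)$ refers to $k\to\infty$ and is uniform in $t$.

For large $k$ we have $y_\tau\in U_k$. Therefore $\phi(y_\tau)\le s_\tau+o(1)$, by (4.1) and (4.9). We can continue $\mathbf y$ by $y_{\tau+t}=(1-r_k)^ty_\tau$. Since $1/r_k\le L_k$, relations (4.8), (4.10) and (4.11) give
$$J_t(\mathbf y)\ge-\alpha-o(1)\qquad(t\ge\tau). \tag{4.12}$$

Fix $m$ with $14\cdot2^{-m}<\alpha/2$. Fix $\gamma>0$ such that $\phi(x)+3c(x)<\alpha/2$ whenever $x\in Z$ and $\|x\|\le\gamma$. Let $x\in\operatorname{int}Z$ with $\|x\|\le\gamma$. As $k\to\infty$ we have $y_0\to0$. So for large $k$,
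$$x-y_0\in Z,\qquad E(x,y_0,m)<\alpha,\qquad m\le L_k.$$
Let $\mathbf z$ be given by Lemma 4.5. If $(K-1)L_k\le t\le(K+1)L_k$, then $L_k/\alpha\le t-m\le\tau$, and (4.11) gives $J_t(\mathbf z)\ge1-3\alpha-o(1)$. For $t\ge\tau+m$, (4.12) gives $J_t(\mathbf z)\ge-2\alpha-o(1)$. ∎

## 5. Proof of Theorem 1.5

We use the model of Section 4. By Lemma 4.2, it remains to prove Assertions 1 and 2. Fix $x_0\in\operatorname{int}X$.

**Assertion 1.** Since $x_0$ is good, only a good program $\mathbf x$ from $x_0$ could be overtaking optimal. We construct a program $\mathbf y$ from $x_0$ with
$$\limsup_T[J_T(\mathbf y)-J_T(\mathbf x)]\ge1/2.$$

For $j\ge1$ put $\eta_j=2^{-j-2}$, and take $K_j,\gamma_j$ from Lemma 4.6. We define $\mathbf y$ inductively up to times $S_1<S_2<\cdots$ so that
$$y_{S_j}\in\operatorname{int}Z,\qquad\|y_{S_j}\|\le\gamma_j,\qquad J_{S_j}(\mathbf y)\ge\underline J(\mathbf x)-\sum_{i<j}\eta_i. \tag{5.1}$$
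For $j=1$ we follow $\mathbf x$ and use Lemma 4.3 and (A3).

Suppose that (5.1) holds for $j$. Take the times $N_k$ given by Lemma 4.4 for $\mathbf x$ and $K_j$. Choose $k$ so large that $L_k\ge S_j$, that $J_{N_k}(\mathbf x)\le\underline J(\mathbf x)+1/4$, and that Lemma 4.6 applies at $y_{S_j}$. Continue $\mathbf y$ along the program $\mathbf z$ of that lemma. Since
$$(K_j-1)L_k\le N_k-S_j\le(K_j+1)L_k,$$
we obtain
$$J_{N_k}(\mathbf y)\ge\underline J(\mathbf x)+1-\sum_{i\le j}\eta_i\ge J_{N_k}(\mathbf x)+1/2.$$
The program $\mathbf z$ is good. By Lemma 4.3 and (A3), we can stop it at a time $S_{j+1}>N_k$ at which (5.1) holds for $j+1$. This completes the construction and proves Assertion 1.

**Assertion 2.** The set of infinite programs from $x_0$ is compact under pointwise convergence, and $D$ is lower semicontinuous on it. Let $\mathbf x^*$ minimize $D$ on this set. It is good, and every good program $\mathbf y$ from $x_0$ satisfies
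$$\underline J(\mathbf y)\le\underline J(\mathbf x^*)\le J_T(\mathbf x^*)\quad\text{for all }T. \tag{5.2}$$
By Lemma 4.4, $\liminf_T[J_T(\mathbf y)-J_T(\mathbf x^*)]\le0$ for such $\mathbf y$. For programs which are not good this is clear. So $\mathbf x^*$ is weakly optimal.

We show that $\mathbf x^*$ is agreeable. Fix $T_0\ge1$, $\eta>0$ and any sequence $T_j\to\infty$. Let $\mathbf y^j$ be an optimal program of length $T_j$ from $x_0$. By (P), we may pass to a subsequence and assume that $\mathbf y^j$ converges pointwise to a good program $\mathbf y$.

By Lemma 4.3, there is $S\ge T_0$ such that $x=x_S^*$ belongs to $\operatorname{int}Z$ and $\phi(x)+3c(x)<\eta$. By Lemma 4.4 applied to $\mathbf y$, and by (5.2), there is $N>S$ such that
$$x-y_N\in\operatorname{int}Z,\qquad E(x,y_N,N-S)<\eta,\qquad J_N(\mathbf y)<J_S(\mathbf x^*)+\eta.$$
By continuity, the same three relations hold with $\mathbf y^j$ in place of $\mathbf y$ for all large $j$.

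Follow $\mathbf x^*$ until time $S$. Then follow the program which Lemma 4.5 associates with $m=N-S$ and $\{y_t^j\}_{t=N}^{T_j}$. The resulting program has length exactly $T_j$, and its utility is at least
$$J_S(\mathbf x^*)+\sigma_{T_j}(x_0)-J_N(\mathbf y^j)-\eta\ge\sigma_{T_j}(x_0)-2\eta.$$
Thus every sequence of horizons tending to infinity has a subsequence along which the first $T_0$ periods of $\mathbf x^*$ extend to programs with deficit at most $2\eta$. Hence this holds for all large horizons, and $\mathbf x^*$ is agreeable. Theorem 1.5 is proved. ∎

## 6. Proofs of Theorems 1.2 and 1.3

*Proof of Theorem 1.2.* By Theorem 1.4, property (i) implies (ii), (iii) and (iv). If (i) fails, then the model of Theorem 1.5 violates all three. ∎

*Proof of Theorem 1.3.* If (i) holds, then $X$ is polyhedral at $0$, and every good program eventually stays in $\operatorname{int}X$. So (ii) and (iii) follow from Assertions 1 and 4 of Theorem 1.4.

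Suppose that (i) fails. Choose a linear functional $h\ge0$ on $X$ and a point $e\in X$ with $h(e)=\max_Xh=1$. Put
$$\Omega=\{(x,y)\in X\times X:h(y)\le2h(x)\},\qquad v(x,y)=3h(y)-3h(x)-\|x\|^2-\|y\|^2.$$
This is a concave model in which all states are good. Every good program from $e$ satisfies $\lim_TJ_T\le-3-\|e\|^2$, with equality for $e,0,0,\dots$. So this program is overtaking optimal. It suffices to show that no agreeable program starts from $e$.

The program $e,\ 2^{1-T}e,\ \dots,\ e/2,\ e$ has length $T$ and shows that
$$\sigma_T(e)\ge-\|e\|^2-5/3.$$
Let $\mathbf z$ be a program of length $T\ge2$ from $e$ with deficit at most $1$.

If $z_1=0$, then $h(z_t)=0$ for all $t\ge1$. Hence $J(\mathbf z)\le-3-\|e\|^2$, and the deficit is at least $4/3$. Therefore $z_1\ne0$.

Since $J(\mathbf z)\le-\|e\|^2-\sum_{t=1}^T\|z_t\|^2$, we have $\sum_{t=1}^T\|z_t\|^2\le3$. So $\|z_s\|^2\le3/(T-1)$ for some $s\in[2,T]$. Replace $z_t$ by $2^{t-s}z_s$ for $1\le t<s$. The result is a program whose utility is larger by at least
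$$2\|z_1\|^2-\tfrac23\|z_s\|^2\ge2\|z_1\|^2-\frac2{T-1}.$$
Thus, whatever the fixed state $z_1$, the deficits cannot tend to $0$ as $T\to\infty$. Condition (1.1) fails for $S=1$ along every program from $e$, so both (ii) and (iii) fail. ∎

Both counterexamples have continuous strongly concave utilities, and all their states are good. Theorems 1.2 and 1.3 therefore remain true when the class of concave models is narrowed by these requirements.
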